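# Quasiconvexity along the axes and dimension-free convergence of coordinate descent for a class of mixed-integer quadratic programs, with applications in hybrid MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study continuous functions that are strictly convex and quadratic on each cell of a rectangular grid. In two or more variables, such a function is known to be quasiconvex only if it is convex. We ask what remains if quasiconvexity is required only along the coordinate axes. This condition turns out to be necessary and sufficient for a unique local minimizer on every box. It also implies that randomized coordinate descent reduces the expected global optimality gap by a factor ε in O(n log(1/ε)) scalar minimizations. The constant is bounded in terms of the conditioning of the pieces and the number of intervals per axis, independently of the dimension n. The proof combines a contraction property in a piecewise Euclidean metric with Kadison–Singer paving. For hybrid MPC of a stable linear system with a scalar piecewise affine input, the number of scalar minimizations is linear in the horizon whenever the condition holds.**

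## I. Introduction

Almér, Mariéthoz and Morari [1] considered continuous functions made of strictly convex quadratic pieces on a rectangular grid. These are the cost functions of a class of hybrid model predictive control (MPC) problems, and minimizing one is a mixed-integer quadratic program with exponentially many cells. Their aim was to recognize easy instances through quasiconvexity. In one variable they obtained a sign test that admits nonconvex functions. In two or more variables they found that quasiconvexity forces convexity.

We ask what the one-variable test gives when it is imposed only on lines parallel to the axes. For general functions it gives little. The function $x^2+y^2-4xy$ is strictly convex along the axes, yet it has two local minimizers on $[-1,1]^2$.

For the class of [1] the answer is different. The test characterizes the functions with a unique local minimizer on every box. It also implies the global inequality

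$$V(x)-\min V\le \text{const}\cdot\sum_{i=1}^n\Big(V(x)-\min_t V(t,x_{-i})\Big),$$

with a constant that depends only on the conditioning of the pieces and the number of intervals per axis. Coordinate descent therefore has the same dependence on dimension and accuracy as on a strongly convex problem. A related error bound needs only a unique *global* minimizer on each axis-parallel line, which allows exponentially many local minimizers.

Convexity and local optimality of piecewise-defined functions are treated in [2], [3]. The fast hybrid MPC methods of [4], [5] cover more general systems, with local guarantees. For coordinate descent, uniqueness of the line minimizers is a classical hypothesis, used to show that limit points are stationary or coordinatewise optimal [6], [7]. Global linear rates are known under strong convexity [8] or an assumed Polyak–Łojasiewicz inequality [9], while coordinatewise versions of that inequality do not by themselves give a rate [10]. Best responses are known to contract under generalized diagonal dominance [11]. We assume none of these properties for $V$. The discrete counterpart of our condition is complete unimodality [12], which does not by itself make local search fast [13].

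Two ingredients are borrowed. Repeated splitting into two blocks follows a method for estimating spectral gaps of spin systems [14]. Independence of the dimension comes from the multi-paving theorem of Ravichandran and Srivastava [15], which extends the solution of the Kadison–Singer problem [16].

Sections II and III describe the functions and the condition. Section IV proves the contraction property for two blocks of variables, and Section V derives the global bounds. Sections VI and VII apply them to hybrid MPC and to the converter of [1]. Section VIII concludes.

## II. Piecewise quadratic functions on a grid

Let $\Omega=\prod_{i=1}^n[a_i,b_i]$, with each side divided by breakpoints into at most $\nu$ intervals. Products of these closed intervals are called *cells*. Throughout, $V:\Omega\to\mathbb R$ is continuous and coincides on each cell with a quadratic having a positive definite Hessian.

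For $S\subset\{1,\dots,n\}$ we write $x_S$ and $\Omega_S$ for the corresponding coordinates and box. The point $x$ with its $i$th coordinate replaced by $t$ is $(t,x_{-i})$. Norms are Euclidean or spectral.

*Lemma 2.1:* The $(i,j)$ entry of the Hessian of a cell depends only on the intervals that the cell occupies on axes $i$ and $j$.

*Proof:* The quadratics of two cells adjacent in direction $k$ agree on a facet where $x_k$ is constant. Their Hessians thus agree outside row and column $k$. Two cells with the same intervals on axes $i$ and $j$ are joined by such steps with $k\ne i,j$. ∎

In particular, the $i$th diagonal entry is a positive step function $h_{ii}(x_i)$. We replace each $x_i$ by $\int_{a_i}^{x_i}\sqrt{h_{ii}(t)}\,dt$. This change is increasing and affine on each interval, and it gives every Hessian a unit diagonal. **The general results are stated in these normalized coordinates.** Boxes, local minimizers and minimization along an axis are unaffected, so the algorithms below need not perform the change.

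Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues among all normalized Hessians, and put

$$\kappa:=\Lambda/\lambda,\qquad \gamma:=\frac{\kappa-1}{\kappa+1}.$$

Since $\lambda\le1\le\Lambda$, both $\Lambda$ and $1/\lambda$ are at most $\kappa$.

Assign each breakpoint to one adjacent interval. The off-diagonal entries then become step functions $h_{ij}(x_i,x_j)$. For $s,t\in\Omega$, let $K(s,t)$ be the matrix with zero diagonal and off-diagonal entries $h_{ij}(s_i,t_j)$. Then $K(s,t)'=K(t,s)$, and

$$H(x):=I+K(x,x)$$

is the Hessian of a cell containing $x$. Finally, let

$$\Delta_i(x):=V(x)-\min_tV(t,x_{-i}).$$

We call this minimization a *line search*. It amounts to minimizing at most $\nu$ scalar quadratics on intervals.

*Lemma 2.2:* If $x_j=y_j=t$, the one-sided partial derivatives satisfy

$$\partial_j^\pm V(y)-\partial_j^\pm V(x)=\sum_{i\ne j}\int_{x_i}^{y_i}h_{ij}(s,t\pm)\,ds. \tag{1}$$

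Moreover, for all $x,y\in\Omega$,

$$V(x)-V(y)\le\sum_i\Delta_i(x)+\tfrac12\|x-y\|^2. \tag{2}$$

*Proof:* On a fixed interval of axis $j$, the function $V$ is a quadratic in $x_j$. Its coefficients are determined by three values of $V$, so they are continuous in the other variables. Hence $\partial_j^\pm V$ is continuous and piecewise affine in those variables, with slopes $h_{ij}$. This gives (1).

Now pass from $x$ to $y$ one coordinate at a time, and apply (1) under the integral in each step:

$$V(y)-V(x)=\sum_j\big(V(y_j,x_{-j})-V(x)\big)+\sum_{i<j}\int_{x_j}^{y_j}\!\!\int_{x_i}^{y_i}h_{ij}(s,t)\,ds\,dt.$$

The first sum is at least $-\sum_j\Delta_j(x)$. Let $\delta=y-x$, and let $\xi$ be uniformly distributed on the box spanned by $x$ and $y$. The second sum equals $\frac12\mathbb E\,\delta'(H(\xi)-I)\delta$, which is at least $-\frac12\|\delta\|^2$. ∎

## III. Quasiconvexity along the axes

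*Definition 3.1:* $V$ is *axis-quasiconvex* if every function $t\mapsto V(t,x_{-i})$ is quasiconvex. It is *tie-free* if every such function has a unique global minimizer, which we denote by $\beta_i(x)$.

A *wall* is a set $\{x\in\Omega: x_i=p\}$, where $p$ is an interior breakpoint of axis $i$. On a wall, write $L=\partial_i^-V$ and $R=\partial_i^+V$. By [1, Lemma 4.1], a one-variable function of our class is quasiconvex iff no breakpoint has a positive left slope and a negative right slope. Thus $V$ is axis-quasiconvex iff no point of any wall satisfies

$$L>0>R. \tag{3}$$

By comparison, for $n\ge2$ quasiconvexity requires $L\le R$ on all walls [1, Corollary 5.1].

*Lemma 3.1:* Let $V$ be axis-quasiconvex. Then $V$ is tie-free, every local minimizer along an axis-parallel line is global on that line, and

$$\Delta_i(x)\ge\frac{|x_i-\beta_i(x)|^2}{2\nu}. \tag{4}$$

*Proof:* The restriction to a line is quasiconvex and is constant on no interval. This gives the first two claims. The restriction is also nondecreasing as one moves from $\beta_i(x)$ to $x_i$. Breakpoints cut this segment into at most $\nu$ parts. On a part of length $\ell$, the initial slope is nonnegative and the second derivative is one, so $V$ increases by at least $\ell^2/2$. Summing and using the Cauchy–Schwarz inequality gives (4). ∎

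Tie-freeness is strictly weaker. If $\phi$ has two wells of different depths, then $\sum_i\phi(x_i)$ is tie-free and has $2^n$ local minimizers.

*Remark 3.1:* An axis-quasiconvex function need not become quasiconvex, let alone convex, after rescaling the axes. Take $0<b<a<1$ and, on $[-2,2]^2$,

$$V=x^2+y^2-2hxy,\qquad h=\begin{cases}a,&xy\ge0,\\ b,&xy<0.\end{cases}$$

On both walls $L$ and $R$ have the same sign, so (3) never holds. Suppose that increasing bi-Lipschitz changes of variable $\phi(x)$ and $\psi(y)$, with $\phi(0)=0$, made the sublevel sets convex. Choose $c\in(0,1)$ such that $\psi$ is differentiable at $\pm c$.

The curve $V=c^2$ has left and right slopes $b,a$ at $(0,c)$, and $a,b$ at $(0,-c)$. Concavity of the transformed upper arc gives $\phi(t)/|\phi(-t)|\ge a/b-o(1)$ as $t\downarrow0$. Convexity of the lower arc gives $\phi(t)/|\phi(-t)|\le b/a+o(1)$, a contradiction.

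*Remark 3.2:* The test is a planar problem. By (1), the set of pairs $(L,R)$ on a wall is a point plus the Minkowski sum of $n-1$ polygonal curves, each with at most $\nu$ edges. A sufficient condition is that each wall admit a $\theta\in[0,1]$ with

$$(1-\theta)L\le\theta R\quad\text{on the whole wall}.$$

The maximum of $(1-\theta)L-\theta R$ splits into maxima over the vertices of the separate curves. Finding $\theta$ is therefore a linear program with $O(n\nu)$ constraints. The test of [1] is the case $\theta=1/2$.

The full test can be carried out to any tolerance $\epsilon$. Cut the curves into arcs of diameter at most $\epsilon/n$. Replace each arc by $(\max L,\min R)$, rounded up and down respectively to multiples of $\epsilon/n$, and form the Minkowski sum one curve at a time. This either excludes (3) or finds a point with $L>-2\epsilon$ and $R<2\epsilon$. The work is polynomial in $n$, $\nu$ and the total length of the curves divided by $\epsilon$.

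*Remark 3.3:* Exact verification is coNP-hard, as it is for the discrete counterpart [13]. Given positive integers $c_1,\dots,c_n$ with sum $2T$, put $t^\pm=\max(\pm t,0)$ and consider on $[-1,1]^{n+1}$

$$V=2T\sum_{i=0}^nx_i^2+2T\sum_{i=1}^n|x_i|+\sum_{\sigma\in\{+,-\}}x_0^\sigma\Big(T-\tfrac12-\sum_{i=1}^nc_ix_i^\sigma\Big).$$

The pieces are strictly convex by diagonal dominance, and $R\ge0$ on the walls $x_i=0$ with $i\ge1$. On $x_0=0$, condition (3) says that both sums $\sum c_ix_i^\pm$ exceed $T-\frac12$. This is possible iff the $c_i$ can be split into two sets of equal sum.

## IV. The two-block case

By Lemma 2.1, the principal submatrix $H_{SS}(x)$ depends only on $x_S$. It therefore defines a metric on $\Omega_S$ that does not involve the other variables:

$$d_S(x,y):=\inf\int\sqrt{\dot z'H_{SS}(z)\dot z}\;d\tau,$$

where the infimum is over polygonal paths in $\Omega_S$ from $x_S$ to $y_S$. We have

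$$\sqrt\lambda\,\|x_S-y_S\|\le d_S(x,y)\le\sqrt\Lambda\,\|x_S-y_S\|. \tag{5}$$

For disjoint $S$ and $T$, moving one block after the other gives

$$d_{S\cup T}\le d_S+d_T. \tag{6}$$

Call $S$ *regular* if $V(\cdot,x_{S^c})$ has a unique global minimizer on $\Omega_S$ for every $x$. Denote this minimizer by $\beta_S(x)$.

*Lemma 4.1:* Let $S$ be regular, and let $x(\tau)$ traverse a segment at constant velocity. Then the path $z(\tau)=(\beta_S(x(\tau)),x_{S^c}(\tau))$ is continuous and piecewise affine. Outside a finite set of times, each $i\in S$ satisfies

$$\dot z_i=0\quad\text{or}\quad (H(z)\dot z)_i=0. \tag{7}$$

*Proof:* Continuity follows from uniqueness and compactness. Subdivide time so that, on each open subinterval, $x_{S^c}(\tau)$ stays in one relatively open face of its grid.

Let $F$ be a relatively open face of the grid on $\Omega_S$. On $F$, the function $V(\cdot,x_{S^c}(\tau))$ is a strictly convex quadratic. Its minimizer $m_F(\tau)$ over the affine hull of $F$ is affine in $\tau$. Whenever $z_S(\tau)\in F$, we have $z_S(\tau)=m_F(\tau)$.

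Thus $z_S$ is a continuous selection from finitely many affine functions. Two distinct affine functions agree at most once, so $z_S$ is piecewise affine. After a further subdivision, $z$ stays in one relatively open face on each open subinterval. A coordinate $i\in S$ at a breakpoint or an endpoint has $\dot z_i=0$. Every other $i\in S$ has $\partial_iV(z)=0$ throughout, and differentiating gives $(H(z)\dot z)_i=0$. ∎

*Lemma 4.2:* Let $S$ be regular and let $T$ be disjoint from $S$. If $x$ and $y$ agree outside $S\cup T$, then

$$d_S(\beta_S(x),\beta_S(y))\le\gamma\,d_T(x,y). \tag{8}$$

*Proof:* Let $H$ be a cell Hessian and write $\|u\|_H^2=u'Hu$. For vectors $u,v$ with disjoint supports, Wielandt's inequality states that

$$|u'Hv|\le\gamma\|u\|_H\|v\|_H.$$

To see it, normalize $\|u\|_H=\|v\|_H=1$ and put $c=|u'Hv|$. Since $\|u+v\|=\|u-v\|$, we get $(1+c)/(1-c)\le\kappa$, that is, $c\le\gamma$.

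Follow any polygonal path from $x_T$ to $y_T$, keeping the block $S$ at its minimizer. Write the velocity as $u+v$, with $u$ supported on $S$ and $v$ on $T$. By (7), $u'H(u+v)=0$. Hence

$$\|u\|_H^2=-u'Hv\le\gamma\|u\|_H\|v\|_H.$$

Here $\|u\|_H$ and $\|v\|_H$ are the speeds that define $d_S$ and $d_T$. Integrating and taking the infimum over paths gives (8). ∎

The jumps of the gradient do not appear in this estimate, because a minimizing coordinate that sits on a wall has zero velocity.

Call a point a *coordinatewise minimizer* if no line search in the variables under consideration improves it.

*Theorem 4.1:* Let $V$ be tie-free. For every nonempty $S$ and every $x$, the function $V(\cdot,x_{S^c})$ has exactly one coordinatewise minimizer on $\Omega_S$. In particular, every $S$ is regular, and the only coordinatewise minimizer of $V$ is its unique global minimizer $x^*$.

*Proof:* A global minimizer exists and is a coordinatewise minimizer. We prove uniqueness by induction on $|S|$. The case $|S|=1$ is the hypothesis.

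Otherwise split $S$ into nonempty sets $S_1$ and $S_2$, which are regular by induction. Let $y$ and $z$ agree with $x$ outside $S$ and be coordinatewise minimizers in $S$. By induction, $y_{S_k}=\beta_{S_k}(y)$ and $z_{S_k}=\beta_{S_k}(z)$ for $k=1,2$. Lemma 4.2 gives

$$d_{S_1}(y,z)\le\gamma d_{S_2}(y,z),\qquad d_{S_2}(y,z)\le\gamma d_{S_1}(y,z).$$

Since $\gamma<1$, both distances vanish. ∎

*Corollary 4.1:* $V$ is axis-quasiconvex iff its restriction to every closed box in $\Omega$, possibly of lower dimension, has exactly one local minimizer.

*Proof:* The restriction of an axis-quasiconvex $V$ to a box is again an axis-quasiconvex function of our class. Its local minimizers are coordinatewise minimizers by Lemma 3.1, so Theorem 4.1 applies. Conversely, if (3) holds at some point, then both ends of a short axis-parallel segment across the wall are local minimizers on that segment. ∎

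For tie-free $V$, define the error of a block by $\rho_S(x):=d_S(x,\beta_S(x))$.

*Corollary 4.2:* If $V$ is tie-free and $S$ is the disjoint union of nonempty sets $S_1$ and $S_2$, then

$$\rho_S(x)\le\frac{\kappa+1}{2}\big(\rho_{S_1}(x)+\rho_{S_2}(x)\big). \tag{9}$$

*Proof:* Put $z=(\beta_S(x),x_{S^c})$ and $e_k=d_{S_k}(x,z)$. Since $z_{S_k}=\beta_{S_k}(z)$, the triangle inequality and (8) give

$$e_1\le\rho_{S_1}(x)+\gamma e_2,\qquad e_2\le\rho_{S_2}(x)+\gamma e_1.$$

Add these inequalities, and use (6) and $1/(1-\gamma)=(\kappa+1)/2$. ∎

## V. The many-block case

Iterating (9) down to single variables loses a factor $n^{O(\log\kappa)}$. To remove the dependence on $n$, we stop at blocks whose variables interact weakly.

*Definition 5.1:* A set $X$ of indices is *weakly coupled* if $\|K(s,t)_{XX}\|\le1/2$ for all $s,t\in\Omega$.

Singletons are weakly coupled. Two different points $s,t$ are needed because $x_i$ and $\beta_i(x)$ may lie in different intervals.

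*Lemma 5.1:* Let $V$ be tie-free and $X$ weakly coupled. With the other variables fixed, the map $x_X\mapsto(\beta_i(x))_{i\in X}$ is a Euclidean contraction with factor $1/2$ and fixed point $\beta_X(x)$. Consequently,

$$\rho_X(x)^2\le6\sum_{i\in X}|x_i-\beta_i(x)|^2. \tag{10}$$

*Proof:* Move $x_X$ along a segment and put $s_i=\beta_i(x)$. Apply Lemma 4.1 to each singleton $\{i\}\subset X$. Outside finitely many times, $\dot s_i$ equals either $0$ or $-(K(s,x)\dot x)_i$. Hence $\|\dot s_X\|\le\frac12\|\dot x_X\|$, which proves the contraction.

The block minimizer $\beta_X(x)$ is a fixed point, so $\|x_X-\beta_X(x)\|\le2\|x_X-s_X\|$. Since $H_{XX}\preceq\frac32I$ everywhere, (10) follows. ∎

We use the following result.

*Multi-paving theorem* [15, Theorem 1]: Let $M_1,\dots,M_k$ be Hermitian $n\times n$ matrices with zero diagonal and norm at most one, and let $0<\epsilon<1$. There is a partition of $\{1,\dots,n\}$ into at most $18k/\epsilon^2$ sets such that $\lambda_{\max}((M_j)_{XX})<\epsilon$ for every $j$ and every set $X$ of the partition.

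There are exponentially many matrices $K(s,t)$, but Lemma 2.1 lets us control all of them through $\nu^2$ matrices.

*Lemma 5.2:* The indices can be partitioned into at most $2304\,\kappa^2\nu^4$ weakly coupled sets.

*Proof:* For any $S$, the block $K(s,t)_{S,S^c}$ is an off-diagonal block of the Hessian $H(s_S,t_{S^c})$. Its norm is thus at most $\|H-\frac\Lambda2I\|\le\kappa/2$. Let $P_S$ be the coordinate projection and choose $S$ uniformly at random. Since $K$ has zero diagonal, $K=4\,\mathbb E[P_SKP_{S^c}]$. Therefore $\|K(s,t)\|\le2\kappa$.

Choose $c^1,\dots,c^\nu\in\Omega$ such that, for each $i$, the numbers $c_i^a$ meet the interior of every interval of axis $i$. Put $K^{ab}=K(c^a,c^b)$. Apply the multi-paving theorem, with $\epsilon=1/(8\kappa\nu)$, to the $2\nu^2$ matrices

$$\pm\frac{K^{ab}+K^{ba}}{4\kappa}\quad(a\le b),\qquad \pm\sqrt{-1}\,\frac{K^{ab}-K^{ba}}{4\kappa}\quad(a<b).$$

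We obtain at most $2304\kappa^2\nu^4$ sets $X$, each with $\|K^{ab}_{XX}\|\le4\kappa\epsilon=1/(2\nu)$ for all $a,b$.

Now fix $s,t$ and vectors $u,v$ supported on one such $X$. Write $u=\sum_au^a$ with disjoint supports, such that $s_i$ and $c_i^a$ belong to the same interval on the support of $u^a$. Decompose $v=\sum_bv^b$ in the same way using $t$. Then

$$|u'K(s,t)v|=\Big|\sum_{a,b}(u^a)'K^{ab}v^b\Big|\le\frac1{2\nu}\sum_a\|u^a\|\sum_b\|v^b\|\le\frac12\|u\|\|v\|.\qquad∎$$

Define

$$m:=\big\lceil\log_2\min\{n,\,2304\kappa^2\nu^4\}\big\rceil,\qquad C:=6\kappa(2\kappa^2)^m.$$

Thus $C\le(2\kappa)^{O(\log(2\kappa\nu))}$ for every $n$.

*Theorem 5.1:* Let $V$ be as in Section II.

1) If $V$ is tie-free, then for all $x\in\Omega$,

$$\|x-x^*\|^2\le C\sum_{i=1}^n|x_i-\beta_i(x)|^2. \tag{11}$$

2) If $V$ is axis-quasiconvex, then for all $x\in\Omega$,

$$V(x)-V(x^*)\le(1+\nu C)\sum_{i=1}^n\Delta_i(x). \tag{12}$$

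*Proof:* Take the partition of Lemma 5.2 or the partition into singletons, whichever has fewer sets. Arrange its sets as the leaves of a binary tree of depth at most $m$. Apply (9) at each internal node, using $1\le(\kappa+1)/2\le\kappa$. Then (10) and the Cauchy–Schwarz inequality give

$$d_{\{1,\dots,n\}}(x,x^*)^2\le\kappa^{2m}\Big(\sum_X\rho_X(x)\Big)^2\le6\cdot2^m\kappa^{2m}\sum_i|x_i-\beta_i(x)|^2.$$

By (5) and $1/\lambda\le\kappa$, this proves (11).

For 2), combine (11) with (4) to get $\frac12\|x-x^*\|^2\le\nu C\sum_i\Delta_i(x)$. Substitute this in (2) with $y=x^*$. ∎

*Corollary 5.1:* Let $V$ be axis-quasiconvex. Start from any $x^0\in\Omega$, and at each step perform a line search in an independently and uniformly chosen coordinate. Then

$$\mathbb E\,V(x^k)-V(x^*)\le\Big(1-\frac1{n(1+\nu C)}\Big)^k\big(V(x^0)-V(x^*)\big).$$

*Proof:* The expected decrease at $x$ is $\frac1n\sum_i\Delta_i(x)$. Apply (12) and iterate. ∎

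The partition enters only the analysis of this method. For functions that are merely tie-free, the tree also provides an algorithm.

*Corollary 5.2:* Let $V$ be tie-free, and suppose that a partition into at most $2^\ell$ weakly coupled sets is given. Put

$$q=\big\lceil(\kappa+1)\ln\big(4\sqrt\kappa(\kappa+1)\big)\big\rceil.$$

There is a fixed schedule of at most $nq^{\ell+1}$ line searches that reduces $d_{\{1,\dots,n\}}(x,x^*)$ to at most a quarter of its value, from any $x$. The partition into singletons gives an explicit schedule of length $n^{O(\log2\kappa)}$ for $n\ge2$, whatever the value of $\nu$.

*Proof:* Arrange the sets in a binary tree of depth at most $\ell$. A call at a leaf applies the map of Lemma 5.1 $q$ times. A call at an internal node performs $q$ rounds, each calling its two children in turn. A call at the root thus searches each coordinate at most $q^{\ell+1}$ times.

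Put $\eta=1/(2\kappa+2)\le1/4$ and $\alpha=\gamma+2\eta=\kappa/(\kappa+1)$. The choice of $q$ ensures $2\sqrt\kappa\,\alpha^q\le\eta$. We show by induction that a call at $S$ multiplies $\rho_S$ by at most $\eta$. At a leaf, (5) bounds the factor by $\sqrt\kappa\,2^{-q}\le\eta$.

At an internal node, use $z,e_1,e_2$ from Corollary 4.2, and note that $z$ is unchanged during the call. By (8), $d_{S_1}(\beta_{S_1}(x),z)\le\gamma e_2$. Calling the first child therefore replaces $e_1$ by at most

$$\gamma e_2+\eta(e_1+\gamma e_2)\le\alpha\max(e_1,e_2).$$

The same holds for the second child, so each round multiplies $\max(e_1,e_2)$ by at most $\alpha$. Initially this maximum is at most $\sqrt\kappa\,\rho_S$ by (5). At the end, $\rho_S\le2\max(e_1,e_2)$ by (6). The overall factor is at most $2\sqrt\kappa\,\alpha^q\le\eta$. ∎

*Remark 5.1:* Good conditioning alone is not enough. For a graph with $n\ge2$ vertices and edge set $E$, put $\eta=n^{-4}$ and consider on $[-2,2]^n$

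$$V=\sum_i(|x_i|-1)^2+\eta\,c(x),\qquad c(x)=\sum_{ij\in E}x_ix_j.$$

Here $\nu=2$ and $\kappa=1+O(n^{-3})$. In the cell containing $s\in\{\pm1\}^n$,

$$V(s+w)\ge\eta c(s)+\tfrac12\|w\|^2-\eta n^{3/2}\|w\|.$$

The minimum over this cell thus lies between $\eta(c(s)-\frac1{2n})$ and $V(s)=\eta c(s)$. Minimizing $V$ solves the maximum cut problem, which is NP-hard.

## VI. Application in hybrid MPC

The systems of [1] have the form

$$x_{k+1}=Ax_k+b(u_k).$$

The scalar input $u_k$ lies in a compact interval, and $b$ is continuous and affine on each of $\nu$ subintervals. We assume that its slopes $B_1,\dots,B_\nu$ are nonzero. For a given initial state $x_0$ and $Q\succ0$, the cost of $U=(u_0,\dots,u_{N-1})$ is

$$V(U)=\frac12\sum_{l=1}^N(x_l-x_{\rm ref})'Q(x_l-x_{\rm ref}).$$

Introduce the costates

$$\mu_k=\sum_{l=k}^N(A')^{l-k}Q(x_l-x_{\rm ref}).$$

When $u_k$ is at the $i$th interior breakpoint, $L=B_i'\mu_{k+1}$ and $R=B_{i+1}'\mu_{k+1}$. Hence $V$ is axis-quasiconvex iff, on every such wall, $\mu_{k+1}$ avoids the wedge

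$$W_i=\{\mu: B_i'\mu>0>B_{i+1}'\mu\}. \tag{13}$$

The opening of this wedge is the angle between $B_i$ and $B_{i+1}$. For $N\ge2$, quasiconvexity instead excludes the entire half-space $(B_i-B_{i+1})'\mu>0$, however small the change of slope.

*Theorem 6.1:* Fix $A$, $Q$ and $\nu$. Consider any horizon $N\ge2$ and any initial state for which $V$ is axis-quasiconvex. Randomized coordinate descent reduces the expected global optimality gap by a factor $\epsilon\in(0,1/2)$ within

- $O(N\log(1/\epsilon))$ line searches if the spectral radius of $A$ is less than one;
- $N^{O(\log N)}\log(1/\epsilon)$ line searches if it equals one.

The constants depend only on $A$, $Q$ and $\nu$.

*Proof:* Fix a cell with slopes $B_{s_0},\dots,B_{s_{N-1}}$, and let $\bar H$ be its Hessian before normalization. For a direction $v$, put $w_k=B_{s_k}v_k$, $\xi_0=0$ and $\xi_{k+1}=A\xi_k+w_k$. Then $v'\bar Hv=\sum_l\xi_l'Q\xi_l$.

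With $\sigma_N=\sum_{l<N}\|A^l\|$, the stacked vectors satisfy $\|w\|\le(1+\|A\|)\|\xi\|$ and $\|\xi\|\le\sigma_N\|w\|$. Therefore

$$c_-\|w\|^2\le v'\bar Hv\le c_+\|w\|^2,\qquad c_-=\frac{\lambda_{\min}(Q)}{(1+\|A\|)^2},\quad c_+=\lambda_{\max}(Q)\sigma_N^2.$$

In particular, the pieces are strictly convex. Applying these bounds to each coordinate of $v$ separately and summing gives the same bounds for the diagonal part of $\bar H$. The normalized Hessian thus has its eigenvalues in $[c_-/c_+,\,c_+/c_-]$, so $\kappa\le(c_+/c_-)^2$.

The sequence $\sigma_N$ is bounded in the first case and grows at most polynomially in the second. Corollary 5.1 gives both bounds. ∎

## VII. Example

Take the step-down converter of [1], whose state consists of the capacitor voltage and the inductor current. The data are $N=2$, $Q=I$, $x_{\rm ref}=(1,1)'$, $u\in[0,1]$ with a breakpoint at $1/2$, and

$$A=\begin{bmatrix}0.9075&0.0870\\-2.0294&0.9075\end{bmatrix},\quad B_1=\begin{bmatrix}0.1383\\1.9807\end{bmatrix},\quad B_2=\begin{bmatrix}0.0468\\2.0780\end{bmatrix}.$$

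The reference is an equilibrium for $u=1$. We determine the offset of the first piece by continuity, which changes its printed entries by $5\cdot10^{-5}$. Put $c(u)=b(u)-b(1)$, so that $c(1/2)=-B_2/2$ and $c(0)=-(B_1+B_2)/2$.

At $x_0=x_{\rm ref}$ and $U=(1,1/2)$, the costate is $\mu_2=-B_2/2$. This gives $L\approx-2.06>R\approx-2.16$. The cost is therefore not quasiconvex even when the system starts at its reference.

To apply (13), put $e=x_0-x_{\rm ref}$ and solve for $e$ on each wall:

$$u_1=\tfrac12:\qquad e=A^{-2}\big(\mu_2-c(\tfrac12)\big)-A^{-1}c(u_0),$$

$$u_0=\tfrac12:\qquad e=A^{-1}(I+A'A)^{-1}\big(\mu_1-A'c(u_1)\big)-A^{-1}c(\tfrac12).$$

In each case the second component of $e$ has the form $g'\mu+\omega(u)$. Here $u$ is the remaining input, and $\omega$ is affine on each half of $[0,1]$. The rounded values are:

| Wall | $g'$ | $\omega(0)$ | $\omega(1/2)$ | $\omega(1)$ |
|---|---|---|---|---|
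| $u_1=1/2$ | $(3.68,\ 0.65)$ | 2.79 | 1.75 | 0.76 |
| $u_0=1/2$ | $(0.68,\ 1.15)$ | 0.366 | 0.653 | 0.990 |

Every $\mu=(s,t)'\in W_1$ has $s>0$ and $t>-0.07s$. Thus $g'\mu>0$ in both rows, and a failure of the test forces the second component of $e$ above $0.36$.

The cost is therefore axis-quasiconvex for every initial state with inductor current at most $1.36$, whatever the capacitor voltage. This half-plane contains the reference in its interior. Throughout it, randomized coordinate descent converges linearly in expectation to the global optimum.

## VIII. Conclusion

For continuous functions with strictly convex quadratic pieces on a rectangular grid, quasiconvexity along the axes does not force convexity. It nevertheless characterizes uniqueness of the local minimizer on every box, and it bounds the number of sweeps of randomized coordinate descent independently of the dimension. Uniqueness of the line minimizers alone gives a dimension-free error bound.

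The constants are far too large for practical certification. In particular, the bound on $C$ is quasi-polynomial in $\kappa$, whereas the rate for a single convex quadratic is linear in $\kappa$. We do not know whether (12) holds with a constant polynomial in $\kappa$ and $\nu$. That would extend polynomial complexity in the horizon to systems of spectral radius one.

## References

[1] S. Almér, S. Mariéthoz, and M. Morari. Necessary and sufficient conditions for quasiconvexity of a class of mixed-integer quadratic programs with applications in hybrid MPC. In *Proc. American Control Conference*, 2011.

[2] H. H. Bauschke, Y. Lucet, and H. M. Phan. On the convexity of piecewise-defined functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 22(3):728–742, 2016.

[3] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang. A study of piecewise linear-quadratic programs. arXiv:1709.05758.

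[4] D. Frick, A. Georghiou, J. L. Jerez, A. Domahidi, and M. Morari. Low-complexity method for hybrid MPC with local guarantees. *SIAM Journal on Control and Optimization*, 2019. arXiv:1609.02819.

[5] A. Nurkanović, A. Pozharskiy, and M. Diehl. Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432, 2026.

[6] D. P. Bertsekas. *Nonlinear Programming*, Proposition 2.7.1. Athena Scientific, second edition, 1999.

[7] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109(3):475–494, 2001.

[8] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[9] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *Proc. ECML PKDD*, 2016.

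[10] Y. Chao and J. Etesami. Global convergence to Nash equilibrium in nonconvex general-sum games under the n-sided PL condition. arXiv:2602.11835, 2026.

[11] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar. Real and complex monotone communication games. arXiv:1212.6235.

[12] P. L. Hammer, B. Simeone, T. M. Liebling, and D. de Werra. From linear separability to unimodality: A hierarchy of pseudo-Boolean functions. *SIAM Journal on Discrete Mathematics*, 1(2):174–184, 1988.

[13] A. Kaznatcheev and S. Vazquez Alferez. When is local search both effective and efficient? arXiv:2410.02634.

[14] F. Martinelli. Lectures on Glauber dynamics for discrete spin models. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1717. Springer, 1999.

[15] M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. *International Mathematics Research Notices*, 2021. arXiv:1706.03737.

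[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.
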